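# Optimality Determines When Boolean Kernel Classifiers Learn DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon and Servedio (2005) asked whether the maximum margin algorithm, run on all conjunctions of length at most $k=\Theta(\log n)$, can learn under the uniform distribution, even for the target $x_1$. We settle this question by applying optimality conditions to the Boolean kernel, viewed as a kernel sum. The algorithm learns $t$-term DNF from polynomially many examples if and only if $t=O(1)$ and $t\le k=O(\log n)$. Over a wide range of parameters its sample complexity is $2^{\Theta(k)}n^{\Theta(\log t)}$, and for the target $x_1$ it is $(1+o(1))2^k$.

## 1 Introduction

Learning Disjunctive Normal Form (DNF) formulas from uniformly random examples is a central problem in learning theory [1, 2]. A DNF on $n$ variables is a linear threshold function of conjunctions. The Boolean kernel computes inner products over all conjunctions of length at most $k$ in polynomial time [3, 4]. A Support Vector Machine (SVM) can therefore search this feature space even when its dimension is superpolynomial. Whether the resulting classifier is accurate is a separate question.

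Khardon and Servedio [5] gave two negative answers. For any $t=\omega(1)$, the algorithm fails on $t$-term DNF under a specially constructed distribution. Under the uniform distribution, it fails on the target $x_1$ when $k=\tilde\omega(\sqrt n)$. They asked for the gap between small and large $k$ to be closed, and singled out $k=\Theta(\log n)$, since longer terms of a polynomial-size DNF are rarely satisfied. They proposed $x_1$ as a first concrete problem, to be followed by general DNF. To our knowledge, these questions have remained open.

Existing general tools do not decide them. Margin bounds, now known in sharp form [6, 7], say nothing when the margin is small. Lower bounds for arbitrary kernels concern the margin or a surrogate loss [8, 9], rather than the classification error of this algorithm. In high dimensions, the high-degree part of a kernel is known to regularize least squares regression [10, 11]. Many weak features can likewise make a hard-margin SVM minimize the squared hinge loss [12, 13], or coincide with least squares [14, 15]. These works suggest the mechanism that we establish, but they do not treat the Boolean kernel of growing degree with a free offset.

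We build on an idea of Meyer and Honorio [16], who analyze only the *optimal* classifier of a kernel sum. They use the Karush-Kuhn-Tucker (KKT) identity $\|\alpha\|_1=\alpha^\top\tilde K\alpha$, split the quadratic form over the summands, and evaluate one problem's dual solution in a related problem. For us, the related problem is the same SVM with one example deleted. The useful summand is a nearly diagonal kernel hidden inside the Boolean kernel.

**Contributions.** We prove one core inequality and use it, together with the KKT conditions, for both upper and lower bounds.

- **Core inequality:** The squared hinge risk of the hard-margin classifier is at most that of any low-degree polynomial of moderate weight, with leading constant arbitrarily close to one (Theorem 2).
- **A single variable:** The target $x_1$ is learned from polynomially many examples exactly when $k=O(\log n)$. Failure thus begins at $\omega(\log n)$ rather than $\tilde\omega(\sqrt n)$. For $5\log n\le k\le n^{1/5}$, the error drops from $1/2$ to $0$ at $(1+o(1))2^k$ examples (Theorems 3–5).
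- **DNF:** The algorithm efficiently learns $t$-term DNF exactly when $t=O(1)$ and $t\le k=O(\log n)$. In particular, failure for $t=\omega(1)$ already occurs under the uniform distribution. For polynomially bounded $t\ge C$ and $C\log t\le k\le n^{1/5}$, the sample complexity is $2^{\Theta(k)}n^{\Theta(\log t)}$ (Theorem 7).
- **Noisy labels:** Although it fits every label, the algorithm matches the accuracy of low-degree polynomial regression (Theorem 8).

## 2 Preliminaries

Let $S=\{(x^1,y_1),\dots,(x^m,y_m)\}$ be an i.i.d. sample, with $x^i$ uniform on $\{0,1\}^n$ and $y_i\in\{-1,1\}$. The label $+1$ means true. We write $(x^0,y_0)$ for an independent test example, $|x|$ for the Hamming weight, and $\log$ for $\log_2$. Throughout, $n$ is sufficiently large. Each $o(1)$ tends to zero as $n\to\infty$, uniformly over the stated range of the other parameters.

### 2.1 The Boolean Kernel

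Let $x_T=\prod_{a\in T}x_a$ and $\phi(x)=(x_T)_{|T|\le k}$, where $1\le k\le n$. The Boolean kernel is the sum
$$K(x,z)=\langle\phi(x),\phi(z)\rangle=\rho(x\cdot z),\qquad \rho(s)=\sum_{l=0}^k\binom sl .$$
The empty conjunction has no effect on the classifier, because the offset is free. Appendix F covers the kernel that also uses negated literals. Let
$$\Lambda=\mathbb E\,K(x,x)=\sum_{|T|\le k}2^{-|T|}.$$

Call a list of points *typical* if two conditions hold after the first coordinate is deleted. All weights are within $n^{2/3}$ of $(n-1)/2$, and all pairwise inner products are within $n^{2/3}$ of $(n-1)/4$. By Hoeffding's inequality,
$$\Pr[M\text{ uniform points are not typical}]\le 2M^2e^{-2n^{1/3}}.\tag{1}$$

Suppose that $l\le k\le n^{1/5}$, $\theta\in\{\frac14,\frac12,1\}$ and $|s-\theta n|\le2n^{2/3}$. Then $(1+O(n^{-1/3}))^k=1+o(1)$, and the last term of $\rho$ dominates. Together with Pascal's rule, this gives
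$$\binom sl=(1+o(1))\frac{(\theta n)^l}{l!},\quad \rho(s)=(1+o(1))(2\theta)^k\Lambda,\quad \frac{\rho(s+1)-\rho(s)}{\rho(s)}=(1+o(1))\frac k{\theta n}.\tag{2}$$
The kernel matrix of a typical list therefore has diagonal entries $(1+o(1))\Lambda$ and off-diagonal entries $(1+o(1))2^{-k}\Lambda$.

### 2.2 The Maximum Margin Algorithm

Write $\phi_i=\phi(x^i)$, $K_{ij}=K(x^i,x^j)$ and $\tilde K_{ij}=y_iy_jK_{ij}$.

**Definition 1 (Primal and Dual SVM).** For a separable sample,
$$V=\min_{w,b}\{\|w\|^2: y_i(\langle w,\phi_i\rangle+b)\ge1\ \ \forall i\}=\max_{\alpha\ge0,\ y^\top\alpha=0}Q(\alpha),$$
where $Q(\alpha)=2\|\alpha\|_1-\alpha^\top\tilde K\alpha$. The algorithm computes $f_S(x)=\langle w,\phi(x)\rangle+b$ and predicts $+1$ exactly when $f_S(x)>0$.

The pair $(w,b)$ is unique when both labels occur. If only one label occurs, $f_S$ is that constant label. A non-separable sample counts as error one. The KKT conditions are feasibility together with

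- *Stationarity:* $w=\sum_i\alpha_iy_i\phi_i$ and $\sum_i\alpha_iy_i=0$.
- *Complementary slackness:* $\alpha_i(1-y_if_S(x^i))=0$ for all $i$.

A *support vector* is an example with $\alpha_i>0$.

**Definition 2 (Sample complexity).** For a class of targets, $m_\varepsilon$ is the least $m$ at which every target is learned to error at most $\varepsilon$ with probability at least $2/3$. The algorithm *learns efficiently* if, for all large $n$ and all $\varepsilon,\delta$, some $m\le\mathrm{poly}(n,1/\varepsilon,1/\delta)$ gives error at most $\varepsilon$ with probability at least $1-\delta$ for every target.

A $t$-term DNF has at most $t$ terms, which may contain negations.

### 2.3 Polynomials on the Cube

Let $\ell(u)=(1-u)_+^2$ be the squared hinge loss, and let $\mathcal R(p)=\mathbb E\,\ell(yp(x))$. The *weight* of $p=\sum_Up_Ux_U$ is $\mathrm{wt}(p)=\sum_U|p_U|$. Fourier coefficients refer to the basis $\chi_U=\prod_{a\in U}(2x_a-1)$, and $f^{>D}$ is the part of $f$ above degree $D$. Norms of functions refer to the uniform distribution. Our lower bounds use two published facts.

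**Fact 1** ([17, Theorem 9.22]). If $p$ has degree at most $D$, then $\|p\|_2\le e^D\|p\|_1$.

**Fact 2** (Minsky and Papert [18]). The OR of $t$ disjoint conjunctions of $4t^2$ variables each is not the sign of a polynomial of degree less than $t$.

## 3 SVM Bounds for the Boolean Kernel Sum

We begin with the identity of [16, Lemma 1], in the presence of an offset.

**Lemma 1.** *We have $V=\alpha^\top\tilde K\alpha=\|\alpha\|_1$, and the multipliers of each class sum to $V/2$.*

*Proof.* Summing complementary slackness gives $\|\alpha\|_1=\|w\|^2+b\sum_i\alpha_iy_i=\|w\|^2$. The other claims follow from stationarity. ∎

Let $f^{-i}$ be the solution without example $i$, and let $\xi_i=(1-y_if^{-i}(x^i))_+$. The next lemma is a variant of the span bound of Vapnik and Chapelle [6]. Zhang [19] proves related bounds for regularized kernel methods.

**Lemma 2.** *Consider a separable sample of at least two examples, and let $\Delta=\max_{i,j}\|\phi_i-\phi_j\|$. Then $\xi_i\le\alpha_i\Delta^2$. Furthermore, if there are other support vectors with label $y_i$, and $\bar\phi$ is the mean of their feature vectors, then*
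$$\xi_i\le\alpha_i\|\phi_i-\bar\phi\|^2.$$

*Proof.* If only one label occurs, then $\xi_i=0$. If both occur and $\alpha_i=0$, the KKT conditions survive the deletion, so again $\xi_i=0$. Assume $\alpha_i>0$, and let $w'$ and $V'$ belong to the reduced problem.

The vector $w'$ is the shortest point of a convex set that contains $w$. Hence $\|w-w'\|^2\le V-V'$.

Let $\beta$ be dual feasible and supported on the support vectors, with $\beta_i=0$. On the support vectors the gradient of $Q$ at $\alpha$ equals $2by$, so it is orthogonal to $\beta-\alpha$. Also, $\beta$ is feasible for the reduced dual. Therefore
$$\|w-w'\|^2\le Q(\alpha)-Q(\beta)=\Big\|\sum_j(\beta_j-\alpha_j)y_j\phi_j\Big\|^2.\tag{3}$$
Put $g=y_i(f_S-f^{-i})$, so that $\xi_i=g(x^i)_+$.

For the second claim, obtain $\beta$ by spreading $\alpha_i$ equally over the other support vectors with label $y_i$. Then (3) gives $\|w-w'\|\le\alpha_i\|\phi_i-\bar\phi\|$. At each of these support vectors $g\le0$, so
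$$g(x^i)\le y_i\langle w-w',\phi_i-\bar\phi\rangle\le\alpha_i\|\phi_i-\bar\phi\|^2.$$

For the first claim, set $\beta_i=0$ and scale the multipliers of the opposite class by $1-2\alpha_i/V\ge0$. Then (3) gives $\|w-w'\|\le\alpha_i\Delta$. Some example $j$ of the opposite class has $y_jf^{-i}(x^j)=1$, and so $g(x^j)\le0$. Thus $g(x^i)\le y_i\langle w-w',\phi_i-\phi_j\rangle\le\alpha_i\Delta^2$. ∎

If one summand of a kernel has matrix at least $\lambda I$, splitting $\alpha^\top\tilde K\alpha$ over the summands gives $\lambda\|\alpha\|_2^2\le V$. This turns Lemma 2 into a bound on the squared hinge loss.

**Theorem 1.** *Consider at least two examples whose kernel matrix satisfies $(K_{ij})\succeq\lambda I$ with $\lambda>0$. Suppose $K_{ii}\le R^2$, and $0\le K_{ij}\le\delta R^2$ for $i\ne j$. Then the sample is separable, and for every integer $L\ge1$,*
$$\sum_i\xi_i^2\le\frac{R^4}{\lambda^2}\Big((1+\delta+1/L)^2\lambda V+16L\Big).$$
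*Furthermore, every $g=\langle v,\phi\rangle+b'$ satisfies*
$$\sqrt{\lambda V}\le\sqrt\lambda\,\|v\|+\Big(\sum_i\ell(y_ig(x^i))\Big)^{1/2}.\tag{4}$$

*Proof.* Any vector of values $z$ can be interpolated with norm at most $\|z\|_2/\sqrt\lambda$. Adding the interpolant of $z_i=y_i(1-y_ig(x^i))_+$ to $g$ gives a feasible point. This proves separability and (4).

Suppose both classes have more than $L$ support vectors. Inner products are nonnegative, so
$$\|\phi_i-\bar\phi\|^2\le\|\phi_i\|^2+\|\bar\phi\|^2\le R^2(1+\delta+1/L).$$
Lemma 2 and $\|\alpha\|_2^2\le V/\lambda$ give the first term of the bound.

Otherwise, Lemma 1 gives $V/2\le\sqrt L\|\alpha\|_2\le\sqrt{LV/\lambda}$, so $V\le4L/\lambda$. Since $\Delta^2\le2R^2$, we get $\sum_i\xi_i^2\le4R^4V/\lambda\le16LR^4/\lambda^2$. ∎

We now need three properties of the Boolean kernel, all proved in Appendix A. Its functions have small Fourier tails, one summand carries almost all of its diagonal, and low-degree polynomials are cheap to imitate.

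**Lemma 3.** *For every $D\ge0$, every $f=\langle w,\phi\rangle+b$ satisfies $\|f^{>D}\|_2^2\le(k/n)^{D+1}\Lambda\|w\|^2$.*

**Lemma 4.** *Let $k\le n^{1/5}$ and $m\le n^{k/50}$. There is an event $G$, symmetric in $x^0,\dots,x^m$, with $\Pr[G^c]\le5n^{-k/25}$. On $G$ these points are typical, and their kernel matrix is at least $(1-2^{-k/4}-o(1))\Lambda I$.*

**Lemma 5.** *Let $p$ have degree at most $D$, where $1\le D\le k\le n^{1/5}$. There is a vector $v$ with*
$$\Lambda\|v\|^2\le2^kn^D\,\mathrm{wt}(p)^2\qquad\text{and}\qquad\langle v,\phi(x)\rangle=p(x)q(x),$$
*where $1\le q(x)\le1+o(1)$ at every point of a typical list.*

Combining these gives the core inequality. It makes no assumption on how labels depend on inputs.

**Theorem 2.** *For every $\eta>0$ there are $k_0$ and $m_0$ such that the following holds when $k_0\le k\le n^{1/5}$ and $m_0\le m\le n^{k/50}$. For every $p$ of degree at most $D$, where $1\le D\le k$,*
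$$\mathbb E\big[\ell(y_0f_S(x^0))\mathbf 1_G\big]\le(1+\eta)\big(\sqrt{\mathcal R(p)}+B\big)^2+\eta,\qquad B=\mathrm{wt}(p)\sqrt{2^kn^D/m}.$$
*If $p$ is constant, we may take $B=0$.*

*Proof.* Consider all $M=m+1$ examples. By exchangeability, the left side equals $\mathbb E[\mathbf 1_GM^{-1}\sum_i\xi_i^2]$. On $G$, apply Theorem 1 with
$$R^2=(1+o(1))\Lambda,\quad\lambda=(1-2^{-k/4}-o(1))\Lambda\le\Lambda,\quad\delta=2^{1-k},\quad L=\lceil\sqrt M\rceil.$$
In (4), use $g=pq$ from Lemma 5. If $p$ is constant, use the offset alone. Since $(1-qu)_+\le q(1-u)_+$ for $q\ge1$,
$$\sqrt{\lambda V/M}\le B+(1+o(1))\Big(M^{-1}\sum_i\ell(y_ip(x^i))\Big)^{1/2}.$$
Minkowski's inequality gives $\mathbb E[\mathbf 1_G\lambda V/M]\le(1+o(1))(B+\sqrt{\mathcal R(p)})^2$. Taking $k_0$ and $m_0$ large completes the proof. ∎

## 4 Bounds for a Single Variable

In this section the target is $y=2x_1-1$. Our first result covers every $k$ up to $n$.

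**Theorem 3.** *Let $100\le k\le n$ and $m\le e^{k/500}$. With probability at least $\frac12-o(1)$, the error is at least $\frac12-o(1)$.*

The kernel matrix is almost diagonal here, so the offset decides almost every prediction. Hall, Marron and Neeman [20] observed a similar offset effect for linear SVMs in high dimensions. A finer use of the KKT conditions locates the point at which the signal overtakes the offset.

**Theorem 4.** *Fix $\Gamma>0$. Let $k\le n^{1/5}$ and $n^2\le m\le\Gamma2^k$. With probability $1-o(1)$ over $S$ and $x^0$,*
$$f_S(x^0)=\frac kn\Big(\frac m{2^k}\,y_0-1+o(1)\Big).$$
*Furthermore, if $5\log n\le k\le n^{1/5}$, then $m_\varepsilon=(1+o(1))2^k$ for every fixed $\varepsilon\in(0,\frac12)$.*

Both proofs are in Appendix B. Near the transition, the proof shows that every multiplier is $(1+o(1))/\Lambda$. Thus $R^2V=(1+o(1))m$, and margin bounds are vacuous on both sides of the transition.

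## 5 Bounds for DNF

We start with two upper bounds, proved in Appendix C.

**Theorem 5.** *Let the target be a $t$-term DNF, and let $k\le n^{1/5}$.*

*(a) If $t\le k$, then for every $m$ the expected error is at most $36\cdot2^k(4n^3)^t/m+m^{-1/2}$.*

*(b) For every $\varepsilon\in(0,1)$ there is $C$ with the following property. If $k\ge C\log(2t)$, the expected error is at most $\varepsilon$ at $m=2^kn^{2D}$, where $D=\lceil\log(100t/\varepsilon)\rceil$.*

Part (a) combines the classical leave-one-out margin bound with Lemma 5. Its case $t=1$ answers the concrete question of [5] in the affirmative. Part (b) uses Theorem 2, because the sample can contain examples that satisfy only terms longer than $k$.

Theorem 2 also yields a lower bound. It says that $f_S$ does almost as well as the best constant. By Lemma 3, $f_S$ is close to a low-degree polynomial. If such polynomials are nearly uncorrelated with the target, then $f_S$ must itself be close to the best constant.

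Let $\mathrm{Tribes}_h$ be the OR of $2^h$ disjoint monotone conjunctions of length $h$. For $h\ge3$ it is false with probability between $1/3$ and $1/e$.

**Theorem 6.** *For every $\eta>0$ there are $h_0$ and $m_0$ with the following property. Let $h_0\le h\le k\le n^{1/5}$, $h2^h\le n$ and $m_0\le m\le n^{h/50}$. If the target is $\mathrm{Tribes}_h$, then with probability at least $1-\eta$, the sample is separable and $f_S(x^0)>0$.*

The proof is in Appendix D. We can now state the complete answer.

**Theorem 7.** *Consider $t(n)$-term DNF under the uniform distribution, with $t(n)\ge1$, and the kernel of length $k(n)$.*

*(a) The algorithm learns efficiently if and only if $t=O(1)$, $k=O(\log n)$, and $t\le k$ for all large $n$.*

*(b) Fix $\varepsilon\in(0,\frac14]$ and $a\ge1$. There are $c,C>0$ such that, whenever $C\le t\le n^a$ and $C\log t\le k\le n^{1/5}$,*
$$2^{ck}n^{c\log t}\le m_\varepsilon\le2^kn^{C\log t}.$$

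*Proof.* Let $h=\min\{k,\lfloor\log t\rfloor,\lfloor\frac12\log n\rfloor\}$. We claim that once $h$ exceeds an absolute constant,
$$m_{1/4}>\max\{e^{k/500},\,n^{h/50}\}.\tag{5}$$
Theorem 3 excludes $m\le e^{k/500}$. This proves (5) when $k>n^{1/5}$, since the first term is then the larger one.

For $k\le n^{1/5}$ and $e^{k/500}<m\le n^{h/50}$, apply Theorem 6 with $\eta=1/100$. By Markov's inequality, with probability at least $4/5$ the classifier predicts false on at most $1/20$ of the cube. Its error is then at least $1/3-1/20>1/4$. This proves (5).

The lower bound in (b) follows by taking the geometric mean of the two terms in (5). The upper bound follows from Theorem 5(b) at accuracy $\varepsilon/3$ and Markov's inequality.

Sufficiency in (a) follows from Theorem 5(a) and Markov's inequality. For necessity, Theorem 3 forces $k=O(\log n)$, and (5) forces $\min\{k,t\}=O(1)$.

Suppose that $t>k$ infinitely often. Then $k$ is constant along a subsequence on which the class contains the function of Fact 2 with $k+1$ terms. For every setting of the irrelevant variables, a threshold function of degree $k$ errs on this target at least once. Its error is therefore at least the constant $2^{-4(k+1)^3}$, whatever the sample size. Hence $t\le k$ for all large $n$, and so $t=O(1)$. ∎

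## 6 Bounds for Noisy Labels

Now let the labels be random, with $\mu(x)=\mathbb E[y\mid x]$. Let $\bar f_S$ be $f_S$ clipped to $[-1,1]$, and set $\bar f_S=0$ if $S$ is not separable.

**Theorem 8.** *For every $\eta>0$ there is $k_0$ with the following property. If $k_0\le k\le n^{1/5}$, $D\ge1$ and $2^kn^{3D}\le m\le n^{k/50}$, then*
$$\mathbb E\,\|\bar f_S-\mu\|_2^2\le\|\mu^{>D}\|_2^2+\eta.$$

The proof is in Appendix E. This is the accuracy of the low-degree algorithm of Linial, Mansour and Nisan [2], obtained by a classifier that fits every noisy label.

For example, suppose the labels of a target $F$ are flipped independently at a fixed rate $\nu<1/2$. Then $\mu=(1-2\nu)F$, and the expected disagreement with $F$ is at most $\|F^{>D}\|_2^2+\eta/(1-2\nu)^2$.

## 7 Conclusion

At $k=\Theta(\log n)$, the maximum margin algorithm efficiently learns DNF with any fixed number of terms, and it fails as soon as the number of terms is unbounded. Longer conjunctions cost a factor exponential in $k$, and further terms cost a factor $n^{\Theta(\log t)}$.

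The characterization of efficient learning holds for all $k$ and $t$. Our matching quantitative bounds require $k\le n^{1/5}$, and we have not optimized their exponents. The exact sample complexity of $x_1$ for $k<5\log n$ also remains to be determined.

## Appendix A: Proofs of the Kernel Properties (Lemmas 3–5)

**Proof of Lemma 3.** For $U\ne\emptyset$ we have $\hat f(U)=\sum_{T\supseteq U}2^{-|T|}w_T$, where all sums are restricted to $|T|\le k$. By Cauchy-Schwarz,
$$\hat f(U)^2\le\Big(\sum_{T\supseteq U}2^{-|T|}\Big)\Big(\sum_{T\supseteq U}2^{-|T|}w_T^2\Big).$$
For each $l\le k$, at most a $(k/n)^{|U|}$ fraction of the $l$-sets contain $U$. So the first factor is at most $(k/n)^{D+1}\Lambda$ when $|U|>D$. The second factors sum to at most $\|w\|^2$, since $T$ has $2^{|T|}$ subsets. ∎

**Proof of Lemma 4.** Let $J=\lfloor k/8\rfloor$ and $\psi(x)=(x_T)_{|T|=k}$. Let $W$ be the inclusion matrix with rows indexed by $J$-sets and columns indexed by $k$-sets. Let $P$ be the orthogonal projection onto $\ker W$.

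Then $K$ is a sum of three kernels, given by the conjunctions shorter than $k$, the features $(I-P)\psi$, and the features $P\psi$. It suffices to bound the matrix of $K^P(x,z)=\langle P\psi(x),\psi(z)\rangle$ from below.

*Diagonal entries.* We use a standard identity for inclusion matrices. If $|U\cap U'|=j$, Vandermonde's identity gives
$$(WW^\top)_{U,U'}=\binom{n-2J+j}{n-k}=\sum_{i=0}^J\binom ji\binom{n-2J}{n-k-i}.$$
Each $\binom{|U\cap U'|}{i}$ is a kernel, and $i=J$ gives the identity matrix. Hence $WW^\top\succeq\binom{n-2J}{k-J}I$.

If $|x|=s$, then $\|W\psi(x)\|^2=\binom sJ\binom{s-J}{k-J}^2=\binom sk\binom kJ\binom{s-J}{k-J}$. For typical $x$, (2) therefore gives
$$\frac{\|(I-P)\psi(x)\|^2}{\binom sk}\le\binom kJ\frac{\binom{s-J}{k-J}}{\binom{n-2J}{k-J}}=(1+o(1))\binom kJ2^{J-k}\le2^{-k/4}.$$
The last step uses the entropy bound $\binom kJ\le2^{0.55k}$. Thus $K^P(x,x)\ge(1-2^{-k/4}-o(1))\Lambda$.

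*Off-diagonal entries.* If $v\in\ker W$, then $\sum_{T\supseteq U}v_T=0$ for $|U|=J$. Summing over supersets gives the same for $|U|<J$. So $\langle v,\psi\rangle$ has no Fourier coefficients of degree at most $J$. Lemma 3 with $v=P\psi(x)$ gives, for independent $x$ and $z$,
$$\mathbb E\,K^P(x,z)^2\le(k/n)^{J+1}\Lambda^2\le n^{-k/10}\Lambda^2.$$
There are at most $4n^{k/25}$ off-diagonal entries. By Markov's inequality, their Frobenius norm is at most $n^{-k/100}\Lambda=o(\Lambda)$, except with probability $4n^{-k/25}$.

Let $G$ be the intersection of this event with typicality. By (1), $\Pr[G^c]\le5n^{-k/25}$. ∎

**Proof of Lemma 5.** Let $q(x)=q_0^{-1}\sum_{|T|=k-D}x_T$, where $q_0$ is the minimum of $\binom s{k-D}$ over $|s-n/2|\le2n^{2/3}$. By (2), $q_0=(1+o(1))2^{D-k}\binom n{k-D}$, and $1\le q\le1+o(1)$ on these weights.

For $|U|\le D$, expand $x_U\sum_Tx_T=\sum_Tx_{U\cup T}$. Each conjunction has length at most $k$ and appears at most $2^D$ times. The squared coefficients therefore sum to at most $2^D\binom n{k-D}$. By the triangle inequality, the coefficient vector $v$ of $pq$ satisfies
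$$\Lambda\|v\|^2\le(1+o(1))\,\mathrm{wt}(p)^2\,2^{k-D}\frac{\binom nk}{\binom n{k-D}}\le2^kn^D\,\mathrm{wt}(p)^2.\qquad∎$$

## Appendix B: Proofs for a Single Variable (Theorems 3 and 4)

Samples labeled by $x_1$ are always separable. Since $\sum_j\alpha_jy_j=0$, we may subtract any constant $\kappa$ from the kernel when computing $f_S$. For $0\le i\le m$ and $1\le j\le m$, define
$$K'_{ji}=K_{ji}-\kappa,\quad d_j=K'_{jj},\quad r_i=b+\sum_{j\ne i}\alpha_jy_jK'_{ji},\quad b_0=\frac{\sum_jy_j/d_j}{\sum_j1/d_j}.$$
Note that $r_0=f_S(x^0)$.

**Lemma 6.** *Suppose both labels occur in $S$, all $d_j>0$, and $|K'_{ji}|\le\delta d_j$ for $i\ne j$, where $\delta m\le1/4$. Then $\alpha_jd_j=(1-y_jr_j)_+$ for all $j$, and $|r_i-b_0|\le8\delta m$ for all $i$.*

*Proof.* Put $\beta_j=\alpha_jd_j$. Since $y_jf_S(x^j)=\beta_j+y_jr_j$, feasibility and complementary slackness give the first claim.

Let $\theta=\delta m\max_j\beta_j$, so that $|r_i-b|\le\theta$. Each class has a support vector, and $y_jr_j<1$ there. Hence $|b|\le1+\theta$ and $\max_j\beta_j\le2+2\theta$. It follows that $\max_j\beta_j\le4$ and $\theta\le4\delta m$.

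We also have $|\beta_j-(1-y_jb)|\le\theta$. This is immediate if $\beta_j>0$. If $\beta_j=0$, it follows from $y_jr_j\ge1$ and $|b|\le1+\theta$. Multiply each difference by $y_j/d_j$ and sum. Since $\sum_jy_j\beta_j/d_j=0$, we obtain $|b-b_0|\le\theta$, and so $|r_i-b_0|\le2\theta$. ∎

**Lemma 7.** *Suppose $16\delta m^2<1$, and that with probability $1-o(1)$ we have $K_{ji}\le\delta K_{jj}$ for all $i\ne j$. Then the error is at least $\frac12-o(1)$ with probability at least $\frac12-o(1)$.*

*Proof.* Take $\kappa=0$. Condition on coordinates $2,\dots,n$ of the training points, and let $x^j$ have the least weight $s$ on these coordinates. The denominator of $b_0$ is at most $m/\rho(s)$. Flipping the first bit of $x^j$ changes the numerator by more than $1/\rho(s)$. Hence $|b_0|\ge1/(2m)>8\delta m$ with probability at least $1/2$.

By Markov's inequality, with probability $1-o(1)$ over $S$, the assumed kernel bounds hold for a $1-o(1)$ fraction of test points. When both events occur, Lemma 6 shows that $f_S$ has the sign of $b_0$ on all those points. If only one label occurs, $f_S$ is constant. The target is balanced, so the claim follows. ∎

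**Proof of Theorem 3.** Except with probability $(m+1)^2e^{-n/200}=o(1)$, all weights are at least $s_1=\lceil0.45n\rceil$ and all pairwise inner products are at most $s_0=\lfloor0.3n\rfloor$. So we may take $\delta=\rho(s_0)/\rho(s_1)$.

Let $T$ be uniform among the subsets of $\{1,\dots,s_1\}$ of size at most $k$. Then
$$\delta=\Pr\big[T\subseteq\{1,\dots,s_0\}\big]\le\mathbb E\,(2/3)^{|T|}.$$
Put $k'=\lfloor k/7\rfloor\le s_1/3$. For $l\le k'$ we have $\binom{s_1}{l-1}\le\frac12\binom{s_1}l$, so $\Pr[|T|=k'-j]\le2^{-j}$. Therefore
$$\delta\le(2/3)^{k'}\sum_{j\ge0}(3/4)^j\le6e^{-k/18}.$$
For $k\ge100$, this gives $16\delta m^2\le96e^{k/250-k/18}<1$. Lemma 7 completes the proof. ∎

**Proof of Theorem 4.** Put $\gamma=m/2^k$ and $\kappa=2^{-k}\Lambda$. The hypotheses force $k\to\infty$. Condition on coordinates $2,\dots,n$ of $x^0,\dots,x^m$. By (1), we may assume that the list is typical. The labels remain independent fair signs.

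By (2), $d_j=(1+o(1))\Lambda$, and $|K'_{ji}|\le\delta d_j$ for some $\delta=o(2^{-k})$. In particular, $\delta m=o(1)$. Also by (2), changing $y_j$ from $-1$ to $+1$ has two effects:
$$d_j\ \text{ grows by }\ (2+o(1))\tfrac kn\Lambda,\qquad K'_{ji}\ \text{ grows by }\ (1+y_i)(2+o(1))\tfrac kn2^{-k}\Lambda.\tag{6}$$

*The offset.* By (6), the independent bounded variables $\Lambda y_j/d_j$ have mean $-(1+o(1))k/n$. Their average has standard deviation $O(m^{-1/2})=o(k/n)$. So with probability $1-o(1)$, both labels occur and
$$b_0=-(1+o(1))\,k/n.$$

*The signal.* Let $u_i=\sum_{j\ne i}y_jK'_{ji}/d_j$. Given $y_i$, its terms are independent and bounded by $2^{-k}$. By (6) and $K'_{ji}=o(2^{-k}\Lambda)$, each term has mean $2^{-k}(k/n)(1+y_i+o(1))$.

By Hoeffding's inequality, $u_i$ is within $2^{1-k}\sqrt{m\ln m}$ of its conditional mean, except with probability $2/m^2$. This deviation is $O(\sqrt k/n)=o(k/n)$. So with probability $1-o(1)$, for all $i$,
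$$u_i=\tfrac kn\big(\gamma(1+y_i)+o(1)\big).$$

*Solving the KKT system.* Let $r^*=\max_i|r_i|$. Lemma 6 gives $r^*=o(1)$, and hence $\alpha_jy_j=(y_j-r_j)/d_j$ for every $j$. Substituting this into the definition of $r_i$ gives
$$r_i=b+u_i+O(\delta m\,r^*)=b+\tfrac kn\gamma(1+y_i)+o(k/n+r^*).$$
Average this over $1\le i\le m$ with weights proportional to $1/d_i$. The labels average to $b_0=o(1)$. By stationarity, the $r_i$ also average to $b_0$. Subtracting the averaged equation eliminates $b$:
$$r_i=b_0+\tfrac kn\gamma y_i+o(k/n+r^*).$$
Thus $r^*=O(k/n)$, and $i=0$ gives the stated formula.

*The sample complexity.* Let $k\ge5\log n$ and fix $\eta\in(0,1)$. By the formula and Markov's inequality, with probability $1-o(1)$ the error is $o(1)$ at $m=\lceil(1+\eta)2^k\rceil$. In the same way, it is at least $\frac12-o(1)$ for each $n^2\le m\le(1-\eta)2^k$. For $m<n^2$, Lemma 7 applies with $\delta=2^{1-k}\le2n^{-5}$. Hence $m_\varepsilon=(1+o(1))2^k$. ∎

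## Appendix C: Proof of the DNF Upper Bounds (Theorem 5)

**(a)** Let $L_j(x)$ count the violated literals of term $j$, and let $p=1-2\prod_jL_j$. Then $yp(x)\ge1$ everywhere, $\deg p\le t$, and $\mathrm{wt}(p)\le3(2n)^t$. In particular, every sample is separable.

Take $M=m+1$ examples. A leave-one-out error has $\xi_i\ge1$. By Lemmas 1 and 2, the number of such errors is at most $\Delta^2V\le2V\max_iK_{ii}$.

On a typical list, the function $pq$ of Lemma 5 is feasible and $K_{ii}\le2\Lambda$. The number of errors is then at most $36\cdot2^k(4n^3)^t$.

On any list, $V\le\mathrm{wt}(p)^2$ and $K_{ii}\le(2n)^k$, so there are at most $18(2n)^{3k}$ errors. A probability is at most its fourth root, so by (1) an atypical list has probability at most $2\sqrt M\,e^{-n^{1/3}/2}$. Since $k\le n^{1/5}$, such lists contribute at most $\sqrt M$ errors in expectation. Dividing by $M$ and using exchangeability proves (a).

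**(b)** Following [1], we discard the long terms. Let $p(x)=2N(x)-1$, where $N(x)$ counts the satisfied terms that have at most $D$ literals. The loss of $p$ is $4$ at true points that satisfy only longer terms, and zero elsewhere. So $\mathcal R(p)\le4t2^{-D}\le\varepsilon/25$.

Also $\mathrm{wt}(p)\le3t2^D$, so $B^2\le9t^2(4/n)^D\le\varepsilon/25$. For large $C$ we have $k\ge\max\{k_0,200D\}$, and hence $m\le n^{k/50}$. Every mistake has loss at least one. Theorem 2 with $\eta=\varepsilon/4$ bounds the expected error by $\varepsilon/5+\varepsilon/4+\Pr[G^c]\le\varepsilon$. ∎

## Appendix D: Proof of the DNF Lower Bound (Theorem 6)

We first show that a nearly low-degree function cannot match the best constant unless it is almost always positive.

**Lemma 8.** *Let $y:\{0,1\}^n\to\{-1,1\}$ have mean $c\in[\frac14,\frac13]$. Let $f$ be a real function on the cube, let $A$ be a subset of the cube, and let $\zeta\le1/14$. Suppose that each of*
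$$\Big(\sum_{1\le|U|\le D}\hat y(U)^2\Big)^{1/2},\qquad\|f^{>D}\|_2,\qquad\Pr[A^c]^{1/2}$$
*is at most $\sigma=\zeta e^{-D}$. Then*
$$\mathbb E[\ell(yf)\mathbf 1_A]\ge1-c^2+c^2\Pr[f\le0]-50\zeta.$$

*Proof.* We may assume that the left side is at most one. Put $N=\|f\|_2+1$, $u=\mathbb E(-yf)_+$ and $z=\mathrm{Cov}(y,f)$. By Cauchy-Schwarz, $|z|\le\sigma N$ and $u\le1+\sigma N$.

We first bound $N$. Since $(1-y)f\le2(-yf)_+$, we have $(1-c)\mathbb Ef\le2u+|z|$. As $c/(1-c)\le1/2$,
$$\|f\|_1=c\,\mathbb Ef+z+2u\le3u+\tfrac32|z|\le3+5\sigma N.$$
Fact 1, applied to $f-f^{>D}$, gives
$$N\le1+\sigma+e^D(\|f\|_1+\sigma)\le4e^D+7\zeta N.$$
Hence $N\le8e^D$ and $\sigma N\le8\zeta$.

Next, $a\mapsto\ell(ya)$ is convex and equals $(y-a)^2$ on $[-1,1]$. It therefore exceeds its tangent at $c$ by at least $c^2$ whenever $a\le0$. Thus
$$\ell(yf)\ge(y-c)^2-2(y-c)(f-c)+c^2\mathbf 1\{f\le0\}.$$
Integrate this over $A$. The first term gives at least $1-c^2-4\sigma^2$. The second gives at least $-2|z|-4\sigma N\ge-48\zeta$. The third gives at least $c^2\Pr[f\le0]-\sigma^2$. Adding these proves the lemma. ∎

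**Proof of Theorem 6.** The mean $c$ of $\mathrm{Tribes}_h$ lies in $[\frac14,\frac13]$. Let $x$ and $x'$ be uniform points whose coordinates agree independently with probability $3/4$. The covariance of their labels is
$$\sum_{U\ne\emptyset}2^{-|U|}\hat y(U)^2=4\Big[\big(1-2^{1-h}+(\tfrac38)^h\big)^{2^h}-\big(1-2^{1-h}+4^{-h}\big)^{2^h}\Big]\le4(\tfrac34)^h.$$
Take $D=\lfloor h/20\rfloor$. The first quantity in Lemma 8, multiplied by $e^D$, is then at most $2(e\sqrt2)^D(3/4)^{h/2}\le2e^{-h/14}$.

Let $A_S$ be the set of test points for which $G$ holds. Call $S$ *good* if $\Pr[A_S^c]\le n^{-k/50}$. By Lemma 4 and Markov's inequality, $S$ is good with probability $1-o(1)$.

For good $S$, the set $A_S$ is nonempty, so the kernel matrix of $S$ is at least $(\Lambda/2)I$. Then $S$ is separable, and (4) with $g=0$ gives $\Lambda V\le2m$. By Lemma 3,
$$\|f_S^{>D}\|_2^2\le2m\,n^{-4(D+1)/5}\le2n^{-h/50}.$$
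Consequently, for any fixed $\zeta\le1/14$ and large $h_0$ and $n$, Lemma 8 applies to $f_S$ and $A_S$ for every good $S$. Averaging over $S$ gives
$$\mathbb E[\ell(y_0f_S(x^0))\mathbf 1_G]\ge1-c^2+c^2\Pr[S\text{ good},\ f_S(x^0)\le0]-50\zeta-o(1).$$

The constant $p=c$ has $\mathcal R(p)=1-c^2$. For large $h_0$ and $m_0$, Theorem 2 bounds the left side by $1-c^2+2\zeta$. Since $c^2\ge1/16$,
$$\Pr[S\text{ good},\ f_S(x^0)\le0]\le832\,\zeta+o(1).$$
Choosing $\zeta$ small completes the proof. ∎

## Appendix E: Proof for Noisy Labels (Theorem 8)

The range of $m$ forces $D\le k$. Let $p=\mu-\mu^{>D}$. Then
$$\mathcal R(p)\le\mathbb E(y-p)^2=\mathbb E(y-\mu)^2+\|\mu^{>D}\|_2^2\le1.$$
Since $\mathrm{wt}(\chi_U)=3^{|U|}$, Cauchy-Schwarz gives $\mathrm{wt}(p)^2\le9^D(n+1)^D$. So $B=o(1)$ in Theorem 2.

Pointwise, $(y-\bar f_S)^2\le4$, and $(y-\bar f_S)^2\le\ell(yf_S)$ when $S$ is separable. Theorem 2 with parameter $\eta/3$, together with $\Pr[G^c]=o(1)$, gives
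$$\mathbb E(y_0-\bar f_S(x^0))^2\le\mathbb E(y-\mu)^2+\|\mu^{>D}\|_2^2+\eta.$$
The left side equals $\mathbb E(y-\mu)^2+\mathbb E\|\bar f_S-\mu\|_2^2$. ∎

## Appendix F: Conjunctions with Negations

Suppose the features are all conjunctions of at most $k$ literals. Then $K(x,z)=\rho(a)$, where $a$ counts the coordinates on which $x$ and $z$ agree, and $\Lambda=\rho(n)$. Every theorem except Theorem 4 holds as stated. The proofs change in five places.

1. **Typical lists.** Require all pairwise agreement counts to be within $n^{2/3}$ of $n/2$. The bound (1) and the estimates of the kernel entries are unchanged.

2. **Lemma 3.** A conjunction of length $l$ still has $2^l$ nonzero Fourier coefficients, each of magnitude $2^{-l}$. Also, $\Lambda$ is still the sum of $2^{-l}$ over all features. The same proof applies.

3. **Lemma 4.** The conjunctions of length $k$ give the kernel $2^{-k}\sum_{|U|\le k}\binom{n-|U|}{k-|U|}\chi_U(x)\chi_U(z)$. Let $K^P$ be its part with $|U|>J$. Its diagonal is $\binom nk2^{-k}\sum_{j>J}\binom kj\ge(1-2^{-k/4}-o(1))\Lambda$. Its coefficients are at most $(k/n)^{J+1}\Lambda$ and sum to at most $\Lambda$. This gives the same off-diagonal second moment.

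4. **Lemma 5.** Take $q=1$. For each set of $k-|U|$ variables outside $U$, write $x_U$ as the sum of its $2^{k-|U|}$ extensions to these variables. Averaging over all such sets gives squared norm $2^{k-|U|}/\binom{n-|U|}{k-|U|}\le2^kn^D/\Lambda$. Now apply the triangle inequality.

5. **Theorem 3.** Use agreement counts, with $s_1=n$ and $s_0=\lfloor0.55n\rfloor$. In Lemma 7, $b_0$ is now the mean label, so $|b_0|\ge1/m$ with probability at least $1/2$.
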